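# Spurious sparse minima in concave regularization: sharp limits of the sparsity test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local method for non-convex sparse regression needs a way to tell whether it has stopped at the right point. For their estimator MCPS², Cerone, Fosson, Regruto and Salam suggested counting non-zero entries, since the desired solution might be the only minimum with the true sparsity $k$. We determine when this holds for noise-free measurements of signals with entries in $\{0,\pm d\}$. For $m\times n$ Gaussian matrices, with $k=o(n)$, $m\asymp k\log(n/k)$ and a fixed regularization parameter $\lambda\in(0,1)$, we find a sharp threshold $m=2k\log(n/k)/\kappa_\star(\lambda)$, with $\kappa_\star$ explicit. With high probability, the signal is the only stationary point with at most $k$ non-zero entries above the threshold, while below it another local minimizer is at least as sparse. If $\log k=o(\log n)$, this minimizer can be chosen with exactly $k$ non-zero entries, all misplaced. For arbitrary matrices with normalized columns, we find the sharp restricted eigenvalue conditions for the validity of the test and for global optimality.

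## 1 Introduction

Concave penalties can select variables from fewer measurements than Lasso. The price is a cost function with many local minima, so the saving is useful only if the right minimum can be recognized.

Cerone, Fosson, Regruto and Salam [1] study MCPS², which combines least squares with the minimax concave penalty [2] on a box. They prove that it has a local minimizer with the correct support under a relaxed irrepresentable condition. In the noise-free case with all non-zero entries on the boundary of the box, no irrepresentable condition is needed. On the basis of their experiments, they also suggest that this minimizer might be the only one with sparsity $k$ [1, Sec. 5.3]. One could then restart a local method until its output has the right sparsity. We call this stopping rule the *sparsity test*.

Uniqueness results for concave regression are known under lower bounds on sparse eigenvalues or under restricted strong convexity; see [2, 3, 4, 5]. These conditions are sufficient only. Gamarnik and Zadik [6] prove an overlap gap property for least squares over binary $k$-sparse vectors, with at most a small multiple of $k\log n$ measurements. Sakata and Obuchi [7] study the local stability of the true signal by the replica method. To our knowledge, the point at which wrong $k$-sparse minima of MCPS² appear has not been determined.

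The goal of this paper is to find that point, in the noise-free case. For Gaussian matrices and signals with entries in $\{0,\pm d\}$, we show that a drop from $2k\log(n/k)$ measurements by a factor $\kappa$ creates wrong minima with at most $k$ non-zero entries precisely when $\kappa$ passes an explicit value $\kappa_\star(\lambda)$. For example, $\kappa_\star(0.1)\approx6.47$, whereas the sparse eigenvalue criterion fails beyond $\kappa\approx1.40$. For other magnitudes, small $\lambda$ and $\log k=o(\log n)$, we give two bounds that agree to first order as $\lambda\to0$.

Sec. 2 introduces the problem. Sec. 3 treats arbitrary matrices under the hypotheses of [1]. Sec. 4, which contains the main result, treats Gaussian matrices. Sec. 5 concludes.

## 2 Problem statement and background

We observe $y=A\tilde x$, where $A\in\mathbb R^{m\times n}$ and $\tilde x\in[-d,d]^n$ has support $S$ of size $k\ge1$. The complement of $S$ is $\bar S$, and $\|\cdot\|$ denotes the Euclidean or operator norm. MCPS² is the problem
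$$\min_{x\in[-d,d]^n}\mathcal F(x):=\tfrac12\|y-Ax\|^2+\lambda\big(d\|x\|_1-\tfrac12\|x\|^2\big).$$
Dividing $x$ and $y$ by $d$ does not change $\lambda$, so we set $d=1$. We write $\mu=\min_{i\in S}|\tilde x_i|$, and call $\tilde x$ *ternary* if $\mu=1$.

Let $c=c(z)=A^\top(y-Az)$. Then
$$\mathcal F(z+h)-\mathcal F(z)=\tfrac12\|Ah\|^2-\tfrac\lambda2\|h\|^2+\sum_i\big[\lambda(|z_i+h_i|-|z_i|)-(c_i+\lambda z_i)h_i\big].\tag{1}$$

**Definition 1 (Stationary point).** A point $z$ of the box is stationary if every bracket in (1) is non-negative for all feasible $h$, that is,
$$\begin{cases}|c_i|\le\lambda&\text{if }z_i=0,\\ c_i\operatorname{sign}z_i=\lambda(1-|z_i|)&\text{if }0<|z_i|<1,\\ c_i\operatorname{sign}z_i\ge0&\text{if }|z_i|=1.\end{cases}\tag{2}$$

Local minimizers are stationary. Conversely, let $z$ be stationary with support $T$, and let $|c_i|<\lambda$ outside $T$. By (1), $z$ is a strict local minimizer if $A_T^\top A_T\succ\lambda I$, and also if $|z_i|=1$ and $c_iz_i>0$ throughout $T$. In particular, a ternary $\tilde x$ is a strict local minimizer whenever $A_S^\top A_S\succ\lambda I$.

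**Definition 2 (Restricted eigenvalue condition).** $A$ satisfies $(\alpha,\phi,S)$-RE if $\|Av\|^2\ge\phi\|v\|^2$ whenever $\|v_{\bar S}\|_1\le\alpha\|v_S\|_1$.

The irrepresentable constant of [1] is $\|A_S^\dagger A_{\bar S}\|_1=\max_{i\notin S}\|A_S^\dagger A_i\|_1$. The condition for Lasso is that it be smaller than one.

We recall the usual argument for uniqueness; see [3]. Adding (1) at two stationary points $z,z'$ gives $\|A(z-z')\|^2\le\lambda\|z-z'\|^2$. A stationary point with support $S$ is therefore the only one with at most $k$ non-zero entries if
$$A_{S\cup T}^\top A_{S\cup T}\succ\lambda I\quad\text{for all }|T|\le k.\tag{3}$$

## 3 Sparsity test under the restricted eigenvalue condition

For ternary signals, Corollary 1 of [1] obtains global optimality from RE with $\alpha=2$ and a bound on $\lambda$ that decreases with $k$. The following result gives the best possible $\alpha$ for every $\lambda<\phi$. The proof uses random rounding, in the spirit of Maurey's empirical method and of [9].

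**Theorem 1.** Let $\tilde x$ be ternary. Let $A$ have columns of norm at most one and satisfy $(\alpha,\phi,S)$-RE, with $0<\lambda<\phi$.

(a) If $\alpha^2>\frac{1-\phi}{1+\phi}$, then $\tilde x$ is the unique global minimizer.

(b) If $\alpha^2>\frac{1-\phi}{1+\phi-\lambda}$, then $\tilde x$ is the only stationary point with at most $k$ non-zero entries.

(c) If either inequality is strictly reversed, the corresponding conclusion fails for some such $A$ and $\tilde x$, for every large $k$. In the case of (b), the example has irrepresentable constant smaller than one and a second strict local minimizer with exactly $k$ non-zero entries.

*Proof.* The normalization gives $\phi\le1$. For $x\neq\tilde x$ in the box, set $h=x-\tilde x$, $\delta_i=1-|x_i|$ for $i\in S$, and $\Gamma=\sum_S\delta_i^2$. Note that $\delta_i\le\min(1,|h_i|)$.

Suppose first that $\Gamma>0$, and put $\beta=\|x_{\bar S}\|_1/\Gamma$ and $\zeta=\|x_{\bar S}\|^2/\Gamma\le\beta$. For $i\in S$, let $t_i=\max(|h_i|,\beta\delta_i/\alpha)$, and draw independent $v_i\in\{\pm t_i\}$ with mean $h_i$. Let $v_{\bar S}=h_{\bar S}$. Since $\alpha\sum t_i\ge\beta\Gamma$, RE applies to $v$. Taking expectations,
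$$\|Ah\|^2+\sum_S(t_i^2-h_i^2)\ge\phi\Big(\sum_St_i^2+\zeta\Gamma\Big).$$
Hence
$$\|Ah\|^2/\Gamma\ge\chi(\beta)+\phi\zeta,\qquad\chi(\beta):=\min\{\phi,\,1-(1-\phi)\beta^2/\alpha^2\}.\tag{4}$$

(a) We have
$$2(\mathcal F(x)-\mathcal F(\tilde x))=\|Ah\|^2+\lambda(2\|x_{\bar S}\|_1-\|x_{\bar S}\|^2-\Gamma).$$
This is positive if $\Gamma=0$ (by RE when $x_{\bar S}=0$), and also if $2\beta-\zeta>1$. Otherwise $\beta\le1$, and by (4) the expression is at least $\Gamma[\chi(\beta)+\phi(2\beta-1)]$, strictly so if $\beta=0$. The bracket is concave in $\beta$, vanishes at $0$, and is positive at $1$. This proves (a).

(b) Let $x$ be stationary with at most $k$ non-zero entries. It has at least as many zeros in $S$ as non-zero entries in $\bar S$, so it has at most $\Gamma$ of the latter. By (2),
$$\|Ah\|^2=-h^\top c(x)\le\lambda(\Gamma-\|x_{\bar S}\|_1+\|x_{\bar S}\|^2).$$
If $\Gamma=0$, then $h_{\bar S}=0$ and $Ah=0$, against RE. Otherwise $\beta\le1$, and $\zeta\ge\beta^2$ by Cauchy–Schwarz. Then (4) yields
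$$\chi(\beta)+(\phi-\lambda)\beta^2-\lambda(1-\beta)\le0.$$
If $\chi(\beta)=\phi$, the left side equals $(\phi-\lambda)(1+\beta^2)+\lambda\beta>0$. If not, then $\beta>0$, and by the hypothesis the left side exceeds $(1-\lambda)(1-\beta^2)+\lambda\beta(1-\beta)\ge0$. Both cases are contradictory.

(c) Let $n=2k$, $\tilde x=\mathbf 1_S$, $z=\mathbf 1_{\bar S}$, $u=\tilde x/\sqrt k$ and $b=z/\sqrt k$. For $t\in[0,\lambda)$, choose $A$ such that
$$(1+k^{-1/2})\|Av\|^2=\|v\|^2-(1-t)(u^\top v)^2-(b^\top v)^2+\sqrt k\,(u^\top v+b^\top v)^2.$$
Its columns have norm at most one. On the cone of Definition 2, $|b^\top v|\le\min(\alpha\|v_S\|,\|v_{\bar S}\|)$, so $(b^\top v)^2\le\frac{\alpha^2}{1+\alpha^2}\|v\|^2$. Moreover,
$$(u^\top v)^2\le(1+o(1))(b^\top v)^2+\sqrt k(u^\top v+b^\top v)^2.$$
Thus RE holds with constant $1-\frac{(2-t)\alpha^2}{1+\alpha^2}-o(1)$. For large $k$, this exceeds $\phi$ if $\alpha^2<\frac{1-\phi}{1+\phi-t}$.

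For $t=0$ we have $\mathcal F(z)=\mathcal F(\tilde x)$, so the conclusion of (a) fails. For (b), take $t$ close to $\lambda$. Then $c(z)=t\mathbf 1_S/(1+k^{-1/2})$ and $A_{\bar S}^\top A_{\bar S}\succ\lambda I$, so $z$ is a strict local minimizer. Finally, $A_S^\dagger A_i=u/(t+\sqrt k)$ for $i\notin S$, and this vector has $\ell_1$-norm smaller than one. ∎

**Remark 1.** Between the two thresholds, the example satisfies the irrepresentable condition of Lasso, and $\tilde x$ is the unique global minimizer of MCPS². The sparsity test nevertheless accepts a minimizer whose support is entirely wrong.

## 4 Sharp threshold for Gaussian matrices

**Assumption 1.** The entries of $A$ are independent $\mathcal N(0,1/m)$, the signal is deterministic, and $\lambda\in(0,1)$ is fixed. As $n\to\infty$, we have $k=o(n)$ and
$$\frac{2k\log(n/k)}m\to\kappa\in(0,\infty).$$

We write $L=\log(n/k)$ and $M=m/(2L)$, so that $k/M\to\kappa$ and $k=o(m)$. "With high probability" (w.h.p.) means with probability tending to one. Constants may depend on the fixed parameters. When $\log k=o(\log n)$, $\kappa$ is the factor saved with respect to the Lasso threshold $2k\log(n-k)$ of [8].

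Let $\psi(t)=t-1-\log t$ for $t>0$, and $\psi(t)=+\infty$ otherwise. Define
$$\Sigma_\lambda(\kappa)=\sup_{\substack{0<a\le1\\0<\tau\le\lambda}}\left\{\kappa a(2-a)-\log\frac{\kappa}{\tau^2}-\psi\left(\frac{\kappa-(\tau+\kappa a(1-a))^2}{\kappa a^2}\right)\right\},\tag{5}$$
$$\kappa_\star(\lambda)=\inf\{\kappa>0:\Sigma_\lambda(\kappa)>0\}.$$
The choice $a=1$, $\tau=\lambda$ shows that $\kappa_\star$ is finite. We evaluate it in Sec. 4.5.

**Theorem 2.** Let Assumption 1 hold and let $\tilde x$ be ternary.

(a) If $\kappa<\kappa_\star(\lambda)$, then w.h.p. $\tilde x$ is the only stationary point with at most $k$ non-zero entries.

(b) If $\kappa>\kappa_\star(\lambda)$, then w.h.p. there is a local minimizer with at most $k$ non-zero entries, only $o(k)$ of which lie in $S$. If moreover $\log k=o(\log n)$, then w.h.p. there is a strict local minimizer with exactly $k$ non-zero entries, none of which lies in $S$.

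The proof occupies the next three subsections.

### 4.1 The variational problem

For $0<P\le H$, $D\ge0$ and $0<\tau\le\lambda$, put $s=\tau+D$, $Q=H-s^2$ and $\nu=Q/P$. When $Q>0$, set
$$f(H,P,D,\tau)=\min\{P+2D,\ H-D^2/P\}-\psi(\nu)-\log(H/\tau^2).$$
A wrong sparse stationary point will give a point with $f\ge0$. In the other direction, we shall build wrong minimizers from the following data.

**Definition 3 (Admissible triple).** Given $\sigma,\gamma,v>0$, let
$$q(t)=(\sigma-\gamma t)^2+vt^2,\qquad G(t)=\tfrac12q(t)+\lambda(t-t^2/2).$$
A triple $(\gamma,v,a)$ with $0<a\le1$ is admissible for $(\kappa,\sigma)$ if
$$\gamma^2+\psi(v)<\kappa,\qquad\kappa q(a)<\lambda^2,\qquad|1-\gamma a/\sigma|<\lambda,\tag{6}$$
and either $a=1$ and $G'(1)<0$, or $a<1$, $G'(a)=0$ and $\gamma^2+v>\lambda$.

The two descriptions are linked by a change of variables. If $\tau^2=H\theta^2+W$ and $\tau s=H\theta$, then $Q=HW/\tau^2$ and $H(1-\theta)^2+W=Q+D^2$. Therefore
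$$\frac{H(1-\theta)^2}P+\psi\Big(\frac WP\Big)=\frac{D^2}P+\psi(\nu)+\log\frac H{\tau^2},\qquad \tau D=H\theta(1-\theta)-W.\tag{7}$$

**Lemma 1.** If $f(H,P,D,\tau)\ge0$, then $H\ge\kappa_\star$. For every $\kappa>\kappa_\star$, there is a triple admissible for $(\kappa,1)$.

*Proof.* We use two bounds. Since $\log\tau-\tau$ increases on $(0,1]$,
$$f\le P-\psi(Q/P)-\log(1+Q/s^2)\qquad\text{if }s\le1.\tag{8}$$
Moreover, if $Q=p(1-p)$ and $s^2\le1-p$, then
$$p-\psi(Q/p)-\log(1+Q/s^2)\le2p+\log(1-p)-\log(1+p)<0.\tag{9}$$

*Step 1: increasing $H$.* Increase $H$ and $P$ at unit speed, keeping $D$ and $\tau$ fixed. Both branches of $f$ have derivative at least $1+(1-\nu)^2/Q-1/H$. We claim that this is positive wherever $f\ge0$.

The claim is clear if $H>1$. If $H\le1$, put $w=s^2/H<1$. By (8), $P\ge\log(1/w)$. Using $\log t\ge1-1/t$, we get
$$Q=\nu P\ge\nu\log\frac\nu w+\nu\log\frac1\nu>(\nu-w)+\nu(1-\nu)=\frac QH-(1-\nu)^2,$$
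as required. So a point with $f\ge0$ gives points with $f>0$ for every larger $H$.

*Step 2: the maximizer.* Fix $H$ with $\sup f>0$. On a set $\{f\ge f_0\}$ with $f_0>0$, we have $\psi(\nu)\le H$, $\log(H/\tau^2)\le H$, $D^2\le HP$ and $P+2D\ge f_0$. Thus $P,Q,\tau$ stay away from zero, and the supremum is attained.

At a maximizer, $D=0$ or $\tau=\lambda$. Otherwise, increasing $\tau$ at fixed $s$ would increase $f$.

We also claim that $P+D=\sqrt{PH}$. If $P+D>\sqrt{PH}$, then $D>0$ and the second branch is active. The equation $\partial_Df=0$ gives $\nu=s/\tau>1$. Then $P<H$ and $\partial_Pf=D^2/P^2+(\nu-1)/P>0$, a contradiction.

If $P+D<\sqrt{PH}$, then $P<H$ and the first branch is active. The equation $\partial_Pf=0$ gives $\nu=1-P$, whence
$$\partial_Df=2-2s/\nu,\qquad \partial_\tau f=2/\tau-2s/\nu\ge0.$$
If $D>0$, then $s=\nu<1$. If $D=0$, then $s^2=\tau s\le\nu$. In both cases $s^2\le1-P$, and (8)–(9) give $f<0$, a contradiction.

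Thus the maximizer has $P=Ha^2$ and $D=Ha(1-a)$ for some $a\in(0,1]$. At points of this form, $f$ is the expression in (5) with $\kappa=H$. Together with Step 1, this proves the first assertion. It also shows that $\sup f>0$ for every $H>\kappa_\star$.

*Step 3: the maximizer has $s<H$.* Otherwise $H<1$ and $Q\le H(1-H)$. The equation $p(1-p)=Q$ then has a root with $p\le H\le1-p$. The function $P\mapsto P-\psi(Q/P)$ has derivative $(P^2-P+Q)/P^2$, so its maximum on $(0,H]$ is at $p$. Since $s^2<H\le1-p$, (8)–(9) again give $f<0$.

*Step 4: the triple.* Take the maximizer for $H=\kappa>\kappa_\star$, and set
$$\theta=\tau s/\kappa\in(0,\lambda),\qquad \gamma=(1-\theta)/a,\qquad v=\nu\tau^2/\kappa.$$
With $W=Pv$ and $\sigma=1$, (7) gives
$$\gamma^2+\psi(v)=\kappa-f<\kappa,\qquad\kappa q(a)=\tau^2\le\lambda^2,\qquad G'(a)=(\lambda-\tau)(1-a)=0.$$
Decrease $v$ slightly, so that (6) holds, $G'(a)<0$ and $G'(1)\ne0$. Then increase $a$ until $G'$ vanishes or $a=1$.

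Along the way $G$ decreases and the penalty increases, so $q$ decreases. The number $1-\gamma a$ decreases too, and it stays positive because $G'(a)\le0$ implies $\gamma(1-\gamma a)\ge va$. If we stop at $a<1$, then $G'$ has increased, so $G''=\gamma^2+v-\lambda>0$. The resulting triple is admissible. ∎

### 4.2 Uniqueness of the sparse minimum

We use two standard bounds. An $N\times N'$ standard Gaussian matrix has norm larger than $\sqrt N+\sqrt{N'}+t$ with probability at most $e^{-t^2/2}$, and likewise for a least singular value below $\sqrt N-\sqrt{N'}-t$ [10]. Also, $\chi_N^2/N$ lies beyond $t$, on the side away from $1$, with probability at most $e^{-N\psi(t)/2}$.

Let $\Pi$ be the orthogonal projector onto the range of $A_S$.

**Lemma 2.** Under Assumption 1, the following hold w.h.p., with uniform error terms.

(i) $\|A_S^\top A_S-I\|=o(1)$, and $\|A_U\|\le C$ for all $|U|\le2k$.

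(ii) For every $e\in\mathbb R^m$, more than $k$ indices satisfy $|A_i^\top e|\ge(1-o(1))\|e\|/\sqrt M$.

(iii) Let $T\subset\bar S$ with $1\le|T|\le k$, and let $w\in\mathbb R^T$ be a unit vector. If $\Pi_w$ projects onto the span of $A_Tw$ and the columns of $A_S$, then
$$\|\Pi A_Tw\|^2+\psi\big(\|(I-\Pi)A_Tw\|^2\big)+\|\Pi_wA_T(I-ww^\top)\|^2\le|T|/M+o(1).$$

*Proof.* Part (i) follows from the singular value bounds and a union bound over $e^{O(m)}$ sets.

For (ii), fix $\varepsilon\in(0,1)$ and a unit vector $e$. The number of $i$ with $|A_i^\top e|\ge(1-\varepsilon)/\sqrt M$ is binomial, with mean at least $k\exp(\varepsilon L)$ for large $n$. It is below $2k$ with probability at most $\exp(-k\exp(\varepsilon L)/8)$. This allows a union bound over a $1/L$-net of the sphere, of size at most $(3L)^m$. Moving $e$ by $1/L$ changes $2k$ chosen correlations by at most $C/L$ in Euclidean norm. Hence at most $k/4$ of them change by more than $2C/(L\sqrt k)=o(M^{-1/2})$.

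For (iii), fix $T$ and $w$, let $j=|T|$, and condition on $A_S$. The three terms are independent. They are distributed as $\chi_k^2/m$, as $\psi(\chi^2_{m-k}/m)$, and as $1/m$ times the squared norm of a $(k+1)\times(j-1)$ standard Gaussian matrix.

Since $k=o(m)$, each term exceeds $t$ with probability at most $\exp(-mt/2+o(m))$, uniformly for bounded $t$. Rounding the terms to a fine grid and using independence gives the same bound for their sum. The number of pairs $(T,w)$, with $|T|=j$ and $w$ in a $1/L$-net, is at most
$$\binom nj(3L)^j\le\exp(jL+o(m))=\exp\Big(\frac m2\cdot\frac jM+o(m)\Big).$$
This proves (iii) on the nets. It also shows that $\|(I-\Pi)A_Tw\|$ is bounded away from zero there. By (i), moving $w$ by $1/L$ then changes each term by $O(1/L)$. ∎

By (i), the restriction $\mathcal F_S$ of $\mathcal F$ to vectors supported in $S$ is strongly convex, with modulus $1-\lambda-o(1)$. Let $x^\star$ be its minimizer on the box. For ternary signals, $x^\star=\tilde x$.

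**Lemma 3.** Suppose that the event of Lemma 2 holds, that $\mu>\lambda$ is fixed, and that
$$\min_{i\in S}|x_i^\star|\ge\frac{\mu-\lambda}{1-\lambda}-o(1).\tag{10}$$
Let $z\ne x^\star$ be stationary with at most $k$ non-zero entries. Then $T=\operatorname{supp}(z)\setminus S$ is non-empty. Put $e=y-Az$, $p=A_S^\top A_Tz_T$, $w=z_T/\|z_T\|$, and
$$J=\frac{|T|}M,\quad P=\frac{\|z_T\|^2}M,\quad W=\frac{\|(I-\Pi)e\|^2}M,\quad Z=\frac{\|(I-ww^\top)c_T\|^2}M.$$
Then
$$\|e\|^2/M\le\lambda^2+o(1),\qquad\|p\|^2/M\ge(\mu-\lambda-o(1))^2J,\tag{11}$$
$$\frac{\|p\|^2}{MP}+\psi\Big(\frac WP\Big)+\frac Z{\lambda^2}\le J+o(1).\tag{12}$$
Consequently, $J\ge P\ge(\mu-\lambda)^2-o(1)$, and $W$ is bounded away from zero.

*Proof.* By stationarity, $z_S$ minimizes $\mathcal F_S(x)+p^\top x$ on the box. Strong convexity gives
$$\|p\|\ge(1-\lambda-o(1))\|z_S-x^\star_S\|.$$
In particular $T\neq\emptyset$. At least $|T|$ entries of $z_S$ vanish, so (10) gives the second bound in (11). One of the indices in Lemma 2(ii) has $z_i=0$, which gives the first.

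For (12), apply Lemma 2(iii). We have $\|\Pi A_Tz_T\|=(1+o(1))\|p\|$ and $(I-\Pi)A_Tz_T=-(I-\Pi)e$. Since $\Pi_we=e$, we also have
$$MZ\le\|\Pi_wA_T(I-ww^\top)\|^2\|e\|^2.$$
The last assertions follow from (11), (12) and $P\le J$. ∎

*Proof of Theorem 2(a).* After changing the signs of columns, we may take $\tilde x=\mathbf 1_S$. Suppose that, for infinitely many $n$, some matrix in the event of Lemma 2 has a stationary point $z\ne\tilde x$ with at most $k$ non-zero entries. We use the notation of Lemma 3, and put $h=\mathbf 1-z_S$ and $X=z_T^\top c_T/M\ge0$.

By Lemma 2(i), $\|p-(h-c_S)\|=o(\sqrt k)$, and
$$\|e\|^2/M=\|c_S\|^2/M+W+o(1),\qquad X=c_S^\top(h-c_S)/M-W+o(1).$$

Let $S_0=\{i\in S:0<h_i\le1\}$, and define
$$H=\|h_{S_0}\|^2/M,\qquad\theta=h_{S_0}^\top c_{S_0}/\|h_{S_0}\|^2.$$
The set $S_0$ contains the zeros of $z_S$, so $J\le H\le k/M$. For $i\in S\setminus S_0$, (2) gives $c_i(h_i-c_i)\le0$. Discarding these indices and projecting $c_{S_0}$ onto $h_{S_0}$, we obtain
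$$\|c_S\|^2\ge MH\theta^2,\quad\|h-c_S\|^2\ge MH(1-\theta)^2,\quad c_S^\top(h-c_S)\le MH\theta(1-\theta).$$

For $i\in T$, (2) gives $|z_i+c_i/\lambda|\ge1$. We sum the squares and decompose along $w$:
$$J\le(P+X/\lambda)^2/P+Z/\lambda^2.\tag{13}$$

All the normalized quantities are bounded. Pass to a subsequence on which they converge, and keep the same letters for the limits. Set
$$\tau=\sqrt{H\theta^2+W}\in(0,\lambda],\qquad D=\frac{H\theta(1-\theta)-W}\tau\ge\frac X\lambda.$$
Then (7), (12) and (13) give
$$\frac{D^2}P+\psi(\nu)+\log\frac H{\tau^2}\le J-\frac Z{\lambda^2}\le\min\Big\{\frac{(P+D)^2}P,\ H\Big\}.$$
This says that $f(H,P,D,\tau)\ge0$. Lemma 1 yields $\kappa_\star\le H\le\kappa$, a contradiction. ∎

### 4.3 Spurious sparse minima

We first plant a wrong minimizer in the matrix, and then transfer it to the original distribution. Planting arguments of this kind are used in [12], and a conditional second moment method for sparse regression in [6]. The combination of a second moment bound with concentration goes back to [13].

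Let $j\le k$ with $j/M\to\kappa'>0$. For $T\subset\bar S$ of size $j$, set
$$u=\tilde x/\|\tilde x\|,\qquad b=\mathbf 1_T/\sqrt j,\qquad R=I+\big(\gamma u+(\sqrt v-1)b\big)b^\top.$$
Let $\mathbb P_T$ be the law of $A^\circ R$, where $A^\circ$ has the original law $\mathbb P$. Only the columns in $T$ are changed.

**Lemma 4.** Let $\gamma\ge0$ and $v>0$ satisfy $\gamma^2+\psi(v)<\kappa'$. Let $\mathcal B$ be a set of matrices with $\mathbb P_T(\mathcal B)\to1$ uniformly in $T$. Under $\mathbb P$, w.h.p. $A$ is within Frobenius distance $o(1)$ of $\mathcal B$. If $\log k=o(\log n)$, then $\mathbb P(\mathcal B)\to1$.

*Proof.* For $U\subset T$, let $\Lambda_U$ be the likelihood ratio of $(A_S,A_U)$ under $\mathbb P_T$ against $\mathbb P$. It does not depend on the choice of $T\supset U$, and $\Lambda_\emptyset=1$.

Put $t=|U|/j$. Consider one row of $\sqrt mA$ under $\mathbb P_T$, and let $g$ be its inner product with $u$. Given the entries in $S$, those in $U$ are standard Gaussian except along $\mathbf 1_U$, where the law is $\mathcal N(\gamma\sqrt t\,g,\ 1-t(1-v))$. So $\log\Lambda_U$ is a sum of $m$ independent terms. By convexity of $\psi$, each has mean
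$$\tfrac12\big[t\gamma^2+\psi(1-t(1-v))\big]\le\tfrac t2\big[\gamma^2+\psi(v)\big].$$

Up to a constant, each term is a quadratic form in two independent standard Gaussians, with coefficients $O(\sqrt t)$. Its centered logarithmic moment generating function is therefore $O(\vartheta^2t)$ for small $\vartheta$. Since $mt/2=(1+o(1))|U|L/\kappa'$, Chernoff's bound gives constants $\varepsilon,c_0>0$ such that, for every $\delta\ge0$,
$$\mathbb P_T\big(\log\Lambda_U>(1-\varepsilon)|U|L+\delta m\big)\le e^{-c_0(|U|L+\delta m)}.$$

Let $\mathcal G_T$ be the event that no non-empty $U\subset T$ exceeds this bound. Then
$$\mathbb P_T(\mathcal G_T^c)\le e^{-c_0\delta m}\big[(1+e^{-c_0L})^j-1\big].$$
This tends to zero for fixed $\delta>0$, and also for $\delta=0$ if $\log k=o(\log n)$.

Let $Y$ be the average of $\Lambda_T\mathbf 1_{\mathcal G_T}$ over $T$. Then $\mathbb E[Y\mathbf 1_{\mathcal B}]\to1$. We have $\mathbb E[\Lambda_{T'}\mid A_S,A_T]=\Lambda_{T\cap T'}$, and two uniformly chosen sets share $i$ elements with probability at most $\binom ji(2e^{-L})^i$. Hence
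$$\mathbb EY^2\le e^{\delta m}(1+2e^{-\varepsilon L})^j.$$
By Cauchy–Schwarz, $\mathbb P(\mathcal B)\ge(1-o(1))/\mathbb EY^2$.

Taking $\delta=0$ proves the last assertion. In general, $\mathbb P(\mathcal B)\ge e^{-o(m)}$, and Gaussian concentration for $\sqrt mA$ proves the first. ∎

**Proposition 1.** Under Assumption 1, let $\|\tilde x\|/\sqrt j\to\sigma$, and let $(\gamma,v,a)$ be admissible for $(\kappa',\sigma)$.

(i) Suppose that $\log k=o(\log n)$, that $j=k$, and that either $a=1$ or $\tilde x$ is ternary. Then w.h.p. there is a strict local minimizer whose support has size $k$ and is disjoint from $S$.

(ii) Suppose that $k\to\infty$ and $\tilde x$ is ternary. Then w.h.p. there is a local minimizer with at most $j+o(k)$ non-zero entries, only $o(k)$ of which lie in $S$.

*Proof.* We start under $\mathbb P_T$. Let $z^\circ=a\mathbf 1_T$, $h^\circ=\tilde x-z^\circ$ and $e^\circ=Ah^\circ$. Then w.h.p. $\|e^\circ\|^2=(1+o(1))jq(a)$. Conditioning on $e^\circ$ gives
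$$c(z^\circ)=\frac{\|e^\circ\|^2}{\|Rh^\circ\|^2}R^\top Rh^\circ+\frac{\|e^\circ\|}{\sqrt m}R^\top g,\tag{14}$$
where $g$ is standard Gaussian on the hyperplane orthogonal to $Rh^\circ$.

The first ratio in (14) is $1+O_P(m^{-1/2})$. Up to $o(1)$, the entries of $R^\top Rh^\circ$ are
$$(1-\gamma a/\sigma)\tilde x_i\ \text{ on }S,\qquad\lambda(1-a)-G'(a)\ \text{ on }T,$$
and they vanish elsewhere. The Gaussian term has entries of variance $O(1/L)$. Outside $S\cup T$ they are independent, with variance $(1+o(1))\kappa'q(a)/(2L)$.

(i) Here $\log k=o(L)$ and $\log n\sim L$. The Gaussian term is thus uniformly $o(1)$ on $S\cup T$. Elsewhere its entries are at most $\sqrt{\kappa'q(a)}+o(1)<\lambda$ in modulus. If $a=1$, all the conditions (2) hold strictly at $z^\circ$, which is a strict local minimizer.

If $a<1$, then $\tilde x$ is ternary and $\|\tilde x\|^2=j$. In operator norm,
$$A_T^\top A_T=I+(\gamma^2+v-1)bb^\top+o(1),$$
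so $A_T^\top A_T-\lambda I$ is uniformly positive definite. Define $z$, supported in $T$, by
$$z_T=a\mathbf 1+(A_T^\top A_T-\lambda I)^{-1}\big(c_T(z^\circ)-\lambda(1-a)\mathbf 1\big).$$
Then $c_T(z)=\lambda(\mathbf 1-z_T)$. By (14), both $z_T-a\mathbf 1$ and $c_S(z)-(1-\gamma a)\tilde x_S$ have norm $O_P(\sqrt{k/L})$.

The law $\mathbb P_T$ is invariant under orthogonal maps of $\mathbb R^T$ that fix $b$ and of $\mathbb R^S$ that fix $u$. The components of these two vectors orthogonal to $b$ and $u$ therefore have uniformly distributed directions. Since $b$ and $u$ have entries of modulus $k^{-1/2}$, both vectors have sup norm $O_P(\sqrt{\log(2k)/L})$, which tends to zero.

The columns outside $S\cup T$ are independent of $y-Az$, whose squared norm is still $(1+o(1))kq(a)$. So w.h.p. $0<z_i<1$ on $T$ and $|c_i(z)|<\lambda$ outside $T$, and $z$ is a strict local minimizer. In both cases, Lemma 4 transfers the conclusion to $\mathbb P$.

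(ii) Call a vector *negligible* if it is the sum of a vector of Euclidean norm $o(\sqrt k)$ and a vector of sup norm $o(1)$. Choose $\xi>0$ such that $\lambda-\xi$ exceeds both $\sqrt{\kappa'q(a)}$ and $|1-\gamma a/\sigma|$. If $a=1$, we also require $\xi\le-G'(1)$. We claim that two properties hold w.h.p. under $\mathbb P_T$.

- **P1.** Up to a negligible vector, $c(z^\circ)$ equals $\lambda(1-a)-G'(a)$ on $T$ and has entries of modulus at most $\lambda-\xi$ outside $T$.
- **P2.** For all $h$, $\big|\|Ah\|-\|Rh\|\big|\le o(1)\|h\|+C\|h_{\bar T}\|_1/\sqrt k$.

For a standard Gaussian $g\in\mathbb R^n$, we have $\mathbb E\sum_i(|g_i|-\sqrt{2L})_+^2=O(k)$. Together with (14), this gives P1. The same estimate shows that
$$\mathcal V=\{x:\|x\|\le1,\ \|x_{\overline{S\cup T}}\|_1\le\sqrt{k/L}\}$$
satisfies $\mathbb E\sup_{\mathcal V}|g^\top x|=O(\sqrt k)$. The matrix deviation inequality [11, Theorem 9.1.1] states that
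$$\mathbb E\sup_{x\in\mathcal V}\big|\|A^\circ x\|-\|x\|\big|\le Cm^{-1/2}\,\mathbb E\sup_{x\in\mathcal V}|g^\top x|.$$
By Gaussian concentration, the supremum on the left is $O(L^{-1/2})$ w.h.p. Rescaling $x=Rh$ into $\mathcal V$ gives P2.

By duality, P2 implies that $A^\top w$ is negligible whenever $\|w\|=o(\sqrt k)$. If $\|A'-A\|=o(1)$, then
$$A'^\top A'h^\circ-A^\top Ah^\circ=(A'-A)^\top A'h^\circ+A^\top(A'-A)h^\circ$$
is therefore negligible. Both properties thus survive such a perturbation. By Lemma 4, they hold w.h.p. under $\mathbb P$ for some $T$. The rest of the argument is deterministic.

Let $V=\bar T$ if $a<1$, and $V=\{1,\dots,n\}$ if $a=1$. In the latter case, feasible perturbations of $z^\circ$ are non-positive on $T$. Fix a small $\delta>0$, and let $z=z^\circ+h$ minimize $\mathcal F$ over the feasible points with $\|h\|\le\delta\sqrt k$. By (1) and P1,
$$\|Ah\|^2+\xi\|h_V\|_1\le\lambda\|h\|^2+o(\sqrt k)\|h\|.\tag{15}$$

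Suppose that $\|h\|/\sqrt k$ stays away from zero along a subsequence. Then (15) gives
$$\|Ah\|^2\le(\lambda+o(1))\|h\|^2,\qquad \|h_V\|_1\le(\delta/\xi)\sqrt k\|h\|.$$
The second bound implies $|u^\top h|=O(\delta)\|h\|$, and also $|b^\top h|=O(\delta)\|h\|$ if $a=1$. Now
$$\|Rh\|^2=\|h\|^2+(\gamma^2+v-1)(b^\top h)^2+2\gamma(u^\top h)(b^\top h).$$
So P2 gives $\|Ah\|^2\ge(\rho-O(\delta)-o(1))\|h\|^2$, where $\rho=\min(1,\gamma^2+v)$ if $a<1$, and $\rho=1$ if $a=1$. Since $\rho>\lambda$, this is a contradiction for small $\delta$.

Hence $\|h\|=o(\sqrt k)$. The added constraint is inactive, and $z$ is a local minimizer. By (15), $\|Ah\|=o(\sqrt k)$, so $c(z)-c(z^\circ)$ is negligible. All but $o(k)$ indices outside $T$ therefore satisfy $|c_i(z)|\le\lambda-\xi/2$ and $|z_i|<\xi/2$. For these indices, (2) forces $z_i=0$. ∎

*Proof of Theorem 2(b).* Lemma 1 gives a triple admissible for $(\kappa,1)$. If $\log k=o(\log n)$, apply Proposition 1(i).

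If $k\to\infty$, take $j=\lfloor\beta k\rfloor$ with $\beta<1$ close to one. The triple remains admissible for $(\beta\kappa,\beta^{-1/2})$, after a small adjustment of $a$ when $a<1$. Proposition 1(ii) gives a local minimizer with at most $\beta k+o(k)\le k$ non-zero entries, $o(k)$ of them in $S$.

Every subsequence has a further subsequence on which $k$ is bounded or tends to infinity, so these two cases suffice. ∎

### 4.4 Signals with arbitrary magnitudes

The same lemmas apply to signals inside the box. For fixed $\mu$ and $\lambda\to0$, both bounds below occur at $\kappa=2\log(1/\lambda)+\log\log(1/\lambda)+O(1)$.

**Theorem 3.** Let Assumption 1 hold with $\log k=o(\log n)$. Let the non-zero entries of $\tilde x$ have magnitudes in $[\mu,1]$, with $\mu$ fixed, and let $\lambda\le\mu^2/4$.

(a) If $\kappa\le1$ or $\kappa-\log\kappa<2\log\frac{\mu-\lambda}\lambda$, then w.h.p. no stationary point other than $x^\star$ has at most $k$ non-zero entries.

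(b) If $\kappa>1$ and $\kappa-\log\kappa\ge2\log\frac1\lambda+\lambda$, then w.h.p. there is a strict local minimizer whose support has size $k$ and is disjoint from $S$.

*Proof.* (a) We first show that, w.h.p. and uniformly in $i\in S$,
$$x_i^\star=t_i+o(1),\qquad t_i:=\operatorname{sign}(\tilde x_i)\frac{|\tilde x_i|-\lambda}{1-\lambda}.\tag{16}$$
Solve the problem restricted to $S\setminus\{i\}$ with data $y-\tilde x_iA_i$. Its residual $e^{(i)}$ is independent of $A_i$, and comparison with the true coefficients gives $\|e^{(i)}\|^2\le\lambda k$. Hence $\max_i|A_i^\top e^{(i)}|=o(1)$ w.h.p.

Append the entry $t_i$ to this solution. Since $|\tilde x_i|-|t_i|=\lambda(1-|t_i|)$, Lemma 2(i) shows that the new vector satisfies (2) on $S$, up to an error in $c_S$ of Euclidean norm $o(1)$. Strong convexity gives (16), and hence (10).

Suppose that another sparse stationary point exists. We apply $t+\psi(v)\ge\log(t/v)$ to (12), and then use (11). This gives
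$$J-\log J\ge2\log\frac{\mu-\lambda}\lambda-o(1),\qquad(\mu-\lambda)^2-o(1)\le J\le\kappa+o(1).$$
On $[(\mu-\lambda)^2,1]$, the function $J-\log J$ is at most $1-2\log(\mu-\lambda)$. This is smaller than $2\log\frac{\mu-\lambda}\lambda$, because $(\mu-\lambda)^2\ge9\lambda/4$. Beyond $1$ the function increases, so the hypothesis on $\kappa$ gives a contradiction.

(b) By passing to subsequences, assume that $\|\tilde x\|/\sqrt k\to\sigma\in[\mu,1]$. Put $\theta=\lambda^2/(\kappa\sigma^2)\le\lambda/4$, and take
$$a=1,\qquad \gamma=\sigma(1-\theta),\qquad v=\sigma^2\theta(1-\theta).$$
Then $G'(1)=0$, $\kappa q(1)=\lambda^2$, and
$$\gamma^2+\psi(v)\le\log(\kappa/\lambda^2)-\log(1-\theta)<\kappa.$$
A slight decrease of $v$ makes the triple admissible, and Proposition 1(i) applies. ∎

**Remark 2.** By (16), $\|y-Ax^\star\|\le\big(\lambda\frac{1-\mu}{1-\lambda}+o(1)\big)\sqrt k$, and this residual is independent of $A_{\bar S}$. So $x^\star$ is w.h.p. a strict local minimizer if $\kappa(1-\mu)^2<(1-\lambda)^2$. This is a Gaussian counterpart of the relaxation found in [1]. For $\mu$ close to one, this range overlaps that of Theorem 3(b), and the two minimizers coexist.

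### 4.5 Discussion

**Corollary 1.** Let $w_0=(\sqrt5-1)/2$ and $\kappa_0=-3\log w_0-w_0\approx0.8256$. Then $\kappa_\star(\lambda)\ge\kappa_0$ for all $\lambda\in(0,1)$, with equality if $\lambda\ge\sqrt{w_0\kappa_0}\approx0.714$. Moreover,
$$2\log\frac1\lambda\le\kappa_\star-\log\kappa_\star\le2\log\frac1\lambda+\psi\Big(1-\frac{\lambda^2}{\kappa_\star}\Big).\tag{17}$$

*Proof.* The function $\kappa_\star$ is non-increasing, so for the lower bound we may take $\lambda^2>\kappa_0$. Suppose that $\Sigma_\lambda(\kappa)>0$ for some $\kappa<\kappa_0$. The maximizer in Step 2 of Lemma 1 has $\tau<\sqrt\kappa<\lambda$, hence $a=1$. With $w=\tau^2/\kappa$, its value is
$$\kappa+w+\log w+\log(1-w).$$
This is maximal at $w=w_0$, where it equals $\kappa-\kappa_0<0$, a contradiction.

If $\lambda^2\ge w_0\kappa_0$, the same computation gives a point with $f=0$ and $H=\kappa_0$, so $\kappa_\star\le\kappa_0$.

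The first inequality in (17) follows from $\Sigma_\lambda(\kappa)\le\kappa-\log(\kappa/\lambda^2)$. For the second, take $a=1$ and $\tau=\lambda$ in (5), and let $\kappa\uparrow\kappa_\star$. ∎

We can now compare Theorem 2 with criterion (3). If $\kappa>\psi(\lambda)$, apply Lemma 4 with $j=k$, $\gamma=0$ and $v$ slightly below $\lambda$. It shows that w.h.p. some $A_T^\top A_T$ with $|T|=k$ has an eigenvalue below $\lambda$. Thus (3) fails beyond $\psi(\lambda)$. Corollary 1 gives the following values.

| $\lambda$ | $0.01$ | $0.1$ | $1/3$ | $0.75$ |
|---|---|---|---|---|
| Limit of (3), $\psi(\lambda)$ | 3.62 | 1.40 | 0.43 | 0.04 |
| Sharp threshold, $\kappa_\star(\lambda)$ | 11.67 | 6.47 | 3.43 | 0.83 |

The ratio $\kappa_\star/\psi$ tends to $2$ as $\lambda\to0$, and to infinity as $\lambda\to1$.

A ternary signal is w.h.p. a strict local minimizer for every fixed $\kappa$, so local optimality alone permits any constant saving of measurements. By (17), the sparsity test supports a large saving $\kappa$ only if $\lambda$ is at most about $\sqrt\kappa\,e^{-\kappa/2}$.

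## 5 Conclusions

For noise-free ternary signals, we have determined when MCPS² has a wrong minimum with at most $k$ non-zero entries, both under the restricted eigenvalue condition and for Gaussian matrices with $k=o(n)$. The uniqueness suggested in [1] holds well beyond the sparse eigenvalue criterion, and fails past an explicit threshold.

In the Gaussian case, we obtain wrong minima with exactly $k$ non-zero entries only when $\log k=o(\log n)$. We have not treated noise or sparsity proportional to $n$. It also remains open how often a given local method reaches the minima constructed here.
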